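# Optimal F-measure Maximization on Imbalanced Streams with a Single Cost-Sensitive Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

When positive examples are rare, a guarantee for the F-measure should depend on how many of them have been seen. Yan, Yang, Yang, and Chen (2017) train $K$ cost-sensitive linear classifiers on a stream of length $T$. They bound the F-measure gap of an unidentified one by $O\big(1/(KP_1)+RD/(P_1\sqrt T)\big)$, where $P_1$ is the positive rate and $R,D$ bound the norms of the data and the model. We replace the $K$ classifiers by one, whose cost is an optimistic estimate of its own running performance. If the hinge loss is well specified and the best F-measure is at least $1-\rho$, the gap becomes
$$O\Big(\sqrt{\rho R^2D^2/(P_1T)}+R^2D^2/(P_1T)\Big),$$
up to an iterated logarithm of $1/(\rho P_1)$. This holds both for the predictions made on the stream and for an explicitly returned halfspace, and we prove a matching lower bound for returned classifiers. We also show that the earlier guarantee fails without a specification assumption, even for a single-index model with a margin. Our guarantee extends to all such models at the price of a logarithm.

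## Introduction

On an imbalanced stream, a learner that never predicts the positive class has a small error rate. Performance is therefore judged by measures such as the F-measure. Maximizing it is equivalent to minimizing a cost-sensitive error, but the right cost depends on the unknown optimum $F_*$ (Puthiya Parambath, Usunier, and Grandvalet 2014).

The online multiple cost-sensitive learning (OMCSL) framework of Yan et al. (2017) handles this by running gradient descent on the hinge loss for each of $K$ costs. Its main theorem asserts that, with probability $1-\delta$, one of the $K$ averaged classifiers satisfies
$$F_*-F(\hat h^j_T)=O\Big(\frac1{KP_1}+\frac{RD\,(1+\ln(2/\delta))}{P_1\sqrt T}\Big).\tag{1}$$

This result has four limitations. First, it is vacuous until $T$ is of order $P_1^{-2}$. Second, $K$ must grow like $\sqrt T$ to preserve the rate. Third, it neither identifies the good classifier nor controls the predictions made on the stream. Fourth, it needs an assumption relating the hinge loss to the distribution, as we show by a counterexample.

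We address all four with optimistic cost-sensitive learning (OCSL). It keeps one weight vector, and it sets the cost of a false positive to the running Jaccard index plus a confidence bonus. Its error depends essentially on $P_1T$, the expected number of positive examples, and improves as $F_*$ approaches one. The algorithm needs to know neither $P_1$ nor $F_*$.

After reviewing related work, we describe the algorithm. We then develop the guarantee for the F-measure, followed by the lower bound and the counterexample. All proofs are in the appendices.

## Related Work

Several online methods adapt the cost instead of enumerating it, in the spirit of Dinkelbach (1967). STAMP (Narasimhan, Kar, and Jain 2015) alternates between training a linear model and re-estimating the cost. It comes within $\epsilon$ of the best surrogate F-measure after about $\epsilon^{-2}$ updates. Our benchmark is of this surrogate type. We obtain the joint dependence on the imbalance, the norms and the optimum, and we also bound the online F-measure.

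Another line of work thresholds an estimate of $\Pr(y=1\mid\mathbf x)$. Busa-Fekete et al. (2015) derive the threshold from the running F-measure and prove consistency. Our cost rule is theirs with a bonus added, as in upper confidence bound methods. Zhang et al. (2018) learn the threshold at rate $\tilde O(T^{-1/2})$, and Kotłowski et al. (2024) bound the regret for concave measures.

Most recently, SOLO (Kotłowski, Wydmuch, and Dembczyński 2026) treats general linear-fractional measures. Its regret bounds contain the terms $\gamma^{-2}T^{-1/2}$ and $\gamma^{-3/2}\sqrt{\mathrm{Err}}$. Here $\mathrm{Err}$ is the error of an external probability estimator, and $\gamma$ is a lower bound on the denominator, of order $P_1$ for the F-measure. In the batch setting, Chzhen (2020) and Della Vecchia (2026) estimate the threshold at rate $(P_1T)^{-1/2}$, but their general bounds add the error of the probability estimator divided by $P_1^2$. These results allow arbitrary estimators. Ours concerns linear scores and includes the whole cost of learning them.

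Our update is a form of defensive forecasting (Vovk, Takemura, and Shafer 2005) with a $q$-norm potential (Gentile 2003). Noarov and Roth (2026) give related second-order guarantees. Handling an unknown link by combining calibration with orthogonality to the features is an idea from work on single-index models and omniprediction (Kalai and Sastry 2009; Hu, Tian, and Yang 2024; Okoroafor, Kleinberg, and Kim 2025). Those works study decomposable losses. Our contribution is to weight the residuals by the current cost, to analyze the optimistic choice of that cost, and to derive optimal rates for the F-measure.

## Optimistic Cost-Sensitive Learning

We begin with notation. The examples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{0,1\}$ are i.i.d. with $\|\mathbf x_t\|_2\le R$. Write $\eta(\mathbf x)=\Pr(y=1\mid\mathbf x)$ and $P_1=\Pr(y=1)>0$. A classifier $h$ has errors $e_1=\Pr(y=1,h=0)$ and $e_2=\Pr(y=0,h=1)$. Its F-measure and Jaccard index are
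$$F(\mathbf e)=\frac{2(P_1-e_1)}{2P_1-e_1+e_2},\qquad J(\mathbf e)=\frac{P_1-e_1}{P_1+e_2}.$$
Thus $F=2J/(1+J)$. This map and its inverse are increasing and 2-Lipschitz on $[0,1]$. Let $F_*,J_*$ be the optimal values over all measurable classifiers. For every $\lambda$,
$$e_1+\lambda e_2-(1-\lambda)P_1=(\lambda-J(\mathbf e))(P_1+e_2).\tag{2}$$
Hence the minimum of $e_1+J_*e_2$, even over randomized classifiers, is $(1-J_*)P_1$. It is attained by thresholding $\eta$ at $J_*/(1+J_*)=F_*/2$.

For online predictions $\hat y_t$, define the counts
$$N_t=\sum_{i\le t}y_i,\qquad M_t=\sum_{i\le t}\mathbb I(\hat y_i\ne y_i),\qquad C_t=\sum_{i\le t}\max(y_i,\hat y_i).$$
The online Jaccard index is $J^{\rm on}_t=1-M_t/C_t$ (zero if $C_t=0$), and the online F-measure is $F_t^{\rm on}=2J_t^{\rm on}/(1+J_t^{\rm on})$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

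**The cost.** The inputs are $T,R,D$, a confidence level $\delta\in(0,1)$, and parameters $S\ge0$ and $H\ge1$ that describe the benchmark. The basic choice is $S=0$, $H=1$. For $1\le n\le T$, let
$$L(n)=\ln\frac{32}\delta+2\ln\ln\frac{e^2T}n,\qquad \Lambda(n)=R^2D^2+S^2q+(H+S^2)L(n),$$
where $G=\lceil\sqrt T\rceil$ and $q=2+2\ln(G+1)$. Put $\Delta(n)=\sqrt{n\Lambda(n)}$ and $\Delta(0)=0$. A false negative costs 1, and a false positive in round $t+1$ costs
$$\lambda_{t+1}=\min\Big\{1,\;J_t^{\rm on}+\frac{750\,\Delta(M_t)}{C_t}\Big\}\in(0,1],\tag{3}$$
with $\lambda_{t+1}=1$ if $M_t=0$. We have not optimized the constants.

**The classifier.** The state consists of $\mathbf w_t\in\mathbb R^d$, a scalar $b_t$, and a table $\mathbf z_t\in\mathbb R^{G+1}$. Let $\vartheta_j=\sin^2(j\pi/(2G))$ for $0\le j\le G$. Define $\boldsymbol\phi:[0,1]\to[0,1]^{G+1}$ by $\phi_0=1$ and, for $j\ge1$, by letting $\phi_j$ be 0 up to $\vartheta_{j-1}$, 1 from $\vartheta_j$ on, and linear in between. When $S=0$ we instead take $\boldsymbol\phi=0$, so that no table is stored. With $\Psi(\mathbf z)=\|\mathbf z\|_q^2/(3q)$, set
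$$g_t(p,\sigma)=-R^2\Big(b_{t-1}\sigma+\tfrac12\nabla\Psi(\mathbf z_{t-1})^\top\boldsymbol\phi(p)\Big).$$
Here $p$ is a probability forecast and $\sigma\in[-1,1]$ is a soft decision. Let $\tau_t=\lambda_t/(1+\lambda_t)$. The pairs consistent with the cost $\lambda_t$ form the polygonal path
$$\Gamma_t:\quad(0,-1)\to(\tau_t,-1)\to(\tau_t,1)\to(1,1).$$

**Algorithm 1: OCSL.** Start with $\mathbf w_0=0$, $b_0=0$, $\mathbf z_0=0$. For $t=1,\dots,T$:

1. Draw $U_t$ uniformly from $(-1,1)$. Let $\bar g_t$ be the maximum of $g_t$ on the part of $\Gamma_t$ from $(0,-1)$ to $(\tau_t,U_t)$, and let $h_t(\mathbf x)=\mathbb I(\mathbf w_{t-1}^\top\mathbf x>\bar g_t)$.
2. Receive $\mathbf x_t$, predict $\hat y_t=h_t(\mathbf x_t)$, and receive $y_t$.
3. Let $(p_t,\sigma_t)$ be the first point of $\Gamma_t$ at which $g_t\ge\mathbf w_{t-1}^\top\mathbf x_t$, or $(1,1)$ if there is none.
4. Set $r_t=\alpha_ty_t-\beta_t(1-y_t)$, where $\alpha_t=\min\{1,\lambda_t(1-p_t)/p_t\}$ and $\beta_t=\min\{\lambda_t,p_t/(1-p_t)\}$. Division by zero gives $+\infty$.
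5. Update $(\mathbf w_t,b_t,\mathbf z_t)=(\mathbf w_{t-1},b_{t-1},\mathbf z_{t-1})+r_t(\mathbf x_t,\sigma_t,\boldsymbol\phi(p_t))$, and compute $\lambda_{t+1}$ by (3).

To return a classifier, draw $B=\lceil\log_2(4/\delta)\rceil$ independent uniform indices from the rounds with $\max(y_t,\hat y_t)=1$. This can be done online by reservoir sampling. Among the corresponding halfspaces $h_t$, let $\hat h$ be one with the largest empirical Jaccard index on the next $T$ examples.

Each example is read once. A round takes $O(d)$ time and memory if $S=0$, and $O(d+\sqrt T)$ otherwise, since $g_t$ is piecewise linear. Returning $\hat h$ adds $O(Bd)$.

The first proposition bounds the state by the costs incurred. Since $\hat y_t=\mathbb I(\sigma_t>U_t)$, the cost of round $t$ and its mean over $U_t$ are
$$k_t=y_t(1-\hat y_t)+\lambda_t(1-y_t)\hat y_t,\qquad \bar k_t=y_t\frac{1-\sigma_t}2+\lambda_t(1-y_t)\frac{1+\sigma_t}2.$$

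**Proposition 1.** *Let $V_t=\sum_{i\le t}|r_i|$. On every sequence and for every $t$,*
$$|r_t|=2\bar k_t+r_t\sigma_t,\qquad \frac{\|\mathbf w_t\|_2^2}{R^2}+b_t^2+\frac{\|\mathbf z_t\|_\infty^2}{3q}\le3V_t.$$

## OCSL for F-measure

We first specify the benchmark. Call a function $v$ *aligned* if $\eta(\mathbf x)<\eta(\mathbf x')$ implies $v(\mathbf x)\le v(\mathbf x')$, for $\mathbf x,\mathbf x'$ in a set of full probability. Take $\|\mathbf w_\circ\|_2\le D$ and an aligned $v$ with $|v|\le S$, and put
$$u=\mathbf w_\circ^\top\mathbf x-v(\mathbf x),\qquad \ell_1=\tfrac12y(1-u)_+,\qquad \ell_2=\tfrac12(1-y)(1+u)_+.$$
The pair $(\mathbf w_\circ,v)$ is a *comparator* if $\mathbb E\ell_1\le P_1$ and $\ell_1,\ell_2\le H$ almost surely. The second condition is automatic for $H=1+RD+S$. The value of the comparator is
$$F_\circ=F(\mathbb E\ell_1,\mathbb E\ell_2),\qquad J_\circ=J(\mathbb E\ell_1,\mathbb E\ell_2),\qquad \mu=1-J_\circ.$$

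For $S=0$, this is the F-measure of $\mathbf w_\circ$ with errors replaced by halved hinge losses. For $S>0$, the comparator may first subtract any aligned function, which the learner does not know. Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Predicting 1 with probability $(1+\operatorname{clip}(u))/2$ gives errors at most $\mathbb E\ell_1$ and $\mathbb E\ell_2$, so $F_\circ\le F_*$.

### A Theoretical Justification

Fix a comparator. We first show that the learner competes with it on intervals where the cost is at most $J_\circ$.

**Proposition 2.** *With probability at least $1-\delta/4$, the following holds for all $0\le s\le t\le T$ with $M_t\ge1$. If $M_t\ge\max\{100\Lambda(M_t),\mu N_t\}$ and $\lambda_i\le J_\circ$ for $s<i\le t$, then*
$$\sum_{i=s+1}^t(k_i-\mu y_i)\le120\,\Delta(M_t).$$

A cost that is too low encourages false positives, which can lower the running Jaccard index further. The bonus in (3) grows fast enough to stop this feedback.

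**Proposition 3.** *On the event of Proposition 2, $M_t\le\mu C_t+875\,\Delta(M_t)$ for all $t\le T$.*

**Remark:** Equivalently, $J_t^{\rm on}\ge J_\circ-875\Delta(M_t)/C_t$ whenever $C_t>0$. The online performance is thus controlled at all times by an observable quantity.

These propositions lead to the main result.

**Theorem 1.** *Fix any distribution with $\|\mathbf x\|_2\le R$ and $P_1>0$, any comparator, and any $\rho\in(0,1]$ with $F_\circ\ge1-\rho$. Let*
$$\Lambda_\rho=\Lambda(\max\{1,\rho P_1T\}),\qquad \mathcal E=\sqrt{\frac{\rho\Lambda_\rho}{P_1T}}+\frac{\Lambda_\rho}{P_1T}.$$
*With probability at least $1-\delta$, OCSL satisfies*
$$F_T^{\rm on}\ge F_\circ-c\,\mathcal E\qquad\text{and}\qquad F_*-F(\hat h)\le c\,(F_*-F_\circ)+c\,\mathcal E.$$

**Corollary 1.** *Let $\|\mathbf w\|_2\le D$ and $F_*\ge1-\rho$. In each case below, with probability at least $1-\delta$, the stated quantity bounds both $F_*-F_T^{\rm on}$ and $F_*-F(\hat h)$.*

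*(a) Suppose $\mathbf w^\top\mathbf x$ minimizes the hinge risk with costs $(1-F_*/2,F_*/2)$ among all measurable scores. With $S=0$ and $H=1$, the bound is $c\mathcal E$, where*
$$\Lambda_\rho\le R^2D^2+\ln\frac{32}\delta+2\ln\ln\frac{e^2}{\rho P_1}.$$

*(b) Suppose $\mathbf w^\top\mathbf x$ is aligned, and for some $a$ the classifier $\mathbb I(\mathbf w^\top\mathbf x>a)$ attains $F_*$ and $|\mathbf w^\top\mathbf x-a|\ge1$ almost surely. With $S=RD+1$ and $H=1$, the bound is $c\mathcal E$, where $\Lambda_\rho\le c(1+RD)^2\ln(2T/\delta)$.*

*(c) Suppose $\eta(\mathbf x)=f(\mathbf w^\top\mathbf x)$ for an unknown nondecreasing $f:\mathbb R\to(0,1]$ with $\ln f$ 1-Lipschitz, such as the logistic link. For any $\kappa\ge1$, with radius $\kappa D$, $S=\kappa RD+1$ and $H=1$, the bound is*
$$\frac c\kappa+c\kappa(1+RD)\sqrt{\frac{\ln(2T/\delta)}{P_1T}}.$$

**Remark:** The hypothesis of (a) is what allows calibration of the hinge loss to be applied to a linear class, and Proposition 4 below shows that (1) needs some such hypothesis. It forces $RD\ge1$. Taking $\rho=1$ gives the gap
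$$O\left(\sqrt{\frac{R^2D^2+\ln(2/\delta)+\ln\ln(e^2/P_1)}{P_1T}}\right).$$
Up to a constant, this is never larger than (1), and it is smaller by essentially a factor $\sqrt{P_1}$. It has no discretization term and uses one model in place of $K$. Part (b) covers single-index models with a margin and any monotone link. Part (c) needs no margin.

## Lower Bounds

The dependence on $\rho$, $RD$ and $P_1T$ cannot be improved, even with unlimited time and memory.

**Theorem 2.** *Let $P_1\le1/4$, $\rho\in(0,1]$ and $4\le R^2D^2\le\min\{d,P_1T\}$. Consider any learner that maps $T$ examples to a classifier $h$. There is a distribution with positive rate $P_1$ and $F_*\ge1-\rho$, satisfying the hypotheses of Corollary 1(a) and (b), on which with probability at least $1/7$,*
$$F_*-F(h)\ge c\left(\sqrt{\frac{\rho R^2D^2}{P_1T}}+\frac{R^2D^2}{P_1T}\right).$$

**Remark:** For fixed $\delta<1/7$, the bound on $\hat h$ in Corollary 1(a) is therefore minimax optimal up to constants whenever $R^2D^2\ge\ln\ln(e^2/(\rho P_1))$. The bound in (b) is optimal up to a logarithm.

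Finally, OMCSL can be inconsistent where OCSL succeeds. The example is in the spirit of Long and Servedio (2010).

**Proposition 4.** *There is a distribution on $\mathbb R^3\times\{0,1\}$ satisfying the hypothesis of Corollary 1(b), with $R=4$ and $D=2$, that has the following property. Fix any finite set of costs $(1-\theta_j/2,\theta_j/2)$ with $\theta_j\in(0,1)$. Let $\hat h_T^j$ be the averaged classifiers of online gradient descent on the corresponding hinge losses over the ball of radius $D$. Then $\Pr(\max_jF(\hat h^j_T)\le F_*-1/400)\to1$ as $T\to\infty$.*

## Conclusion

One cost-sensitive learner with an optimistic cost suffices for F-measure maximization on an imbalanced stream. Its rate is governed by the number of positive examples, and the rate of its returned classifier is minimax optimal up to an iterated logarithm. The results are theoretical, and the bonus constant would need tuning in practice. We do not treat AUROC or AUPRC.

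## Appendix A: Proofs of Propositions 1–3

We use a standard form of Freedman's (1975) inequality. Let $\xi_i$ be martingale differences with $|\xi_i|\le b$, let $W_t$ be the sum of their conditional variances up to time $t$, and fix $0<\epsilon\le1/b$. With probability at least $1-2e^{-L}$,
$$\Big|\sum_{i\le t}\xi_i\Big|\le\epsilon W_t+L/\epsilon\quad\text{for all }t.$$
This follows from $e^x\le1+x+x^2$ on $[-1,1]$ and Ville's inequality. Two consequences each hold with the same probability.

**(F1)** Let $X_i\in[0,1]$ have conditional means $\bar X_i$, and let $\epsilon\le1$. Then $|\sum_{i\le t}(X_i-\bar X_i)|\le\epsilon\sum_{i\le t}\bar X_i+L/\epsilon$ for all $t$. In particular, $\epsilon=1/2$ gives $\sum\bar X_i\le2\sum X_i+4L$.

**(F2)** For fixed $W\ge b^2L$, we have $|\sum_{i\le t}\xi_i|\le2\sqrt{WL}$ at all $t$ with $W_t\le W$.

We also need a growth property of $\Delta$. The function $\Lambda$ is decreasing, $L(n)\ge4$, and $nL'(n)\ge-1$. Hence $n\Delta'(n)/\Delta(n)\ge1/4$. So $\Delta$ is increasing, and for $1\le n\le T-1$,
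$$\Delta(n+1)-\Delta(n)\ge\big((1+1/n)^{1/4}-1\big)\Delta(n)\ge\frac{\Delta(n)}{6n}.\tag{4}$$

**Proof of Proposition 1.** If $\sigma_t<1$, then $p_t\le\tau_t$ and $\alpha_t=1$. If $\sigma_t>-1$, then $p_t\ge\tau_t$ and $\beta_t=\lambda_t$. Therefore
$$|r_t|-r_t\sigma_t=\alpha_ty_t(1-\sigma_t)+\beta_t(1-y_t)(1+\sigma_t)=2\bar k_t.$$

For $q\ge2$ we have the smoothness inequality (see Dümbgen et al. 2010)
$$\|\mathbf z+\mathbf a\|_q^2\le\|\mathbf z\|_q^2+\mathbf a^\top\nabla\|\mathbf z\|_q^2+(q-1)\|\mathbf a\|_q^2.$$
Also $\|\boldsymbol\phi\|_q^2\le(G+1)^{2/q}\le3$. Thus $\Phi_t=\|\mathbf w_t\|_2^2/R^2+b_t^2+\Psi(\mathbf z_t)$ satisfies
$$\Phi_t-\Phi_{t-1}\le\frac{2r_t}{R^2}\big(\mathbf w_{t-1}^\top\mathbf x_t-g_t(p_t,\sigma_t)\big)+3r_t^2.$$
By continuity of $g_t$, the bracket vanishes except in two cases. If it is negative, then $p_t=0$ and $r_t\ge0$. If it is positive, then $p_t=1$ and $r_t\le0$. The first term is therefore never positive. Summing, and using $|r_t|\le1$ and $\|\mathbf z\|_\infty\le\|\mathbf z\|_q$, proves the claim. ∎

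**Proof of Proposition 2.** Write $\eta_i,v_i,u_i,\ell_{1,i},\ell_{2,i}$ for the values at example $i$. Let $\omega_i=\alpha_i+\beta_i\in(0,2]$. Since $\alpha_ip_i=\beta_i(1-p_i)$, we have $r_i=\omega_i(y_i-p_i)$. Given the past and $\mathbf x_i$, the means of $r_i$ and $|r_i|$ are
$$\bar r_i=\omega_i(\eta_i-p_i),\qquad\nu_i=\omega_i\big(\eta_i(1-p_i)+p_i(1-\eta_i)\big).$$

*Step 1: approximating $v$ by a function of the forecast.* Put $\psi(\vartheta_j)=\sup\{v(\mathbf x):\eta(\mathbf x)<\vartheta_j\}$, where $\mathbf x$ ranges over the set on which $v$ is aligned and $\sup\emptyset=-S$. Interpolate linearly. Then $\psi$ is nondecreasing with values in $[-S,S]$, so $\psi=\mathbf a^\top\boldsymbol\phi$ with $\|\mathbf a\|_1\le3S$.

Suppose $p_i\in[\vartheta_{j-1},\vartheta_j]$. If $\eta_i<\vartheta_{j-1}$, then $v_i\le\psi(p_i)$. If $\eta_i>\vartheta_j$, alignment gives $v_i\ge\psi(p_i)$. In both cases $\bar r_i(\psi(p_i)-v_i)\le0$.

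Otherwise $\eta_i=\sin^2A$ and $p_i=\sin^2A'$, with $A,A'\in[0,\pi/2]$ and $|A-A'|\le\pi/(2G)$. Then
$$|\bar r_i|=\omega_i|\sin(A-A')|\sin(A+A')\le\omega_i\frac\pi{2G}\sqrt{\frac{2\nu_i}{\omega_i}}\le\pi\sqrt{\frac{\nu_i}T}.$$
So in all cases
$$\tfrac12\bar r_i(\psi(p_i)-v_i)\le\pi S\sqrt{\nu_i/T}.\tag{5}$$

*Step 2: decomposing the cost.* We have $u\ge1-(1-u)_+$ and $-u\ge1-(1+u)_+$. Together with $\alpha_i\le1$ and $\beta_i\le\lambda_i$, this gives
$$r_iu_i\ge|r_i|-2(\ell_{1,i}+\lambda_i\ell_{2,i}).$$
By Proposition 1, $\bar k_i\le\ell_{1,i}+\lambda_i\ell_{2,i}+\frac12r_i(u_i-\sigma_i)$. When $\lambda_i\le J_\circ$, combining this with (5) yields
$$k_i-\mu y_i\le\xi_i^1+\xi_i^2+\xi_i^3+\xi_i^4+\pi S\sqrt{\nu_i/T},\tag{6}$$
where, for all $i$,
$$\begin{aligned}
\xi^1_i&=k_i-\bar k_i,&\xi_i^2&=\ell_{1,i}+J_\circ\ell_{2,i}-\mu y_i,\\
\xi_i^3&=\tfrac12(r_i-\bar r_i)(\psi(p_i)-v_i),&\xi_i^4&=\tfrac12r_i\big(\mathbf w_\circ^\top\mathbf x_i-\sigma_i-\psi(p_i)\big).
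\end{aligned}$$
The first three are martingale differences:

- Given the past and $(\mathbf x_i,y_i)$, the variable $\xi_i^1$ is centered, bounded by 1, and has variance at most $\bar k_i$.
- By (2), $\mathbb E(\ell_1+J_\circ\ell_2)=\mu P_1$. So the $\xi_i^2$ are i.i.d., centered, bounded by $H$, and have variance at most $H\mu P_1+\mu^2P_1\le2H\mu P_1$.
- Given the past and $\mathbf x_i$, the variable $\xi_i^3$ is centered, bounded by $2S$, and has variance at most $S^2\nu_i$.

*Step 3: one scale.* Fix $n\in[1,T]$ with $n\ge100\Lambda(n)$ and take $L=L(n)$. Then $n\ge400$ and $HL\le n/100$. Call $t$ admissible if $M_t\le n$ and $\mu N_t\le n$. Every time before an admissible time is admissible.

Apply (F1) with $\epsilon=1/2$ to $k_i$, $|r_i|$ and $\mu y_i$. For admissible $t$, we have $\sum_{i\le t}k_i\le M_t\le n$, so $\sum_{i\le t}\bar k_i\le2.04n$. Proposition 1 gives
$$V_t=2\sum_{i\le t}\bar k_i+b_t\le4.08n+\sqrt{3V_t},$$
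hence $V_t\le5n$. The other two applications give $\sum_{i\le t}\nu_i\le11n$ and $\mu P_1t\le3n$.

Now apply (F2) to $\xi^1,\xi^2,\xi^3$ with $W=3n$, $6Hn$ and $11S^2n$, omitting the last if $S=0$. At admissible times, the absolute partial sums are at most $3.5\Delta(n)$, $4.9\Delta(n)$ and $6.7\Delta(n)$. Proposition 1 also gives
$$\Big|\sum_{i\le t}\xi_i^4\Big|=\tfrac12\big|\mathbf w_\circ^\top\mathbf w_t-b_t-\mathbf a^\top\mathbf z_t\big|\le\tfrac12\big(RD+1+3S\sqrt{3q}\big)\sqrt{15n}\le14\Delta(n).$$
By Cauchy–Schwarz, the last terms of (6) sum to at most $\pi S\sqrt{11n}\le10.5\Delta(n)$.

A sum over $(s,t]$ is a difference of two partial sums. So for admissible $t$, the right side of (6) summed over $(s,t]$ is at most
$$\big(2(3.5+4.9+6.7+14)+10.5\big)\Delta(n)\le69\Delta(n).$$
The six applications of (F1) and (F2) fail with total probability at most $12e^{-L(n)}$.

*Step 4: all scales.* Apply Step 3 to those $n=Te^{-j}$, $j=0,1,\dots$, that meet its conditions. The total failure probability is at most
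$$\frac{12\delta}{32}\sum_{j\ge0}(j+2)^{-2}\le\frac\delta4.$$
For $t$ as in the statement, choose the scale with $n/e<M_t\le n$. Then $n\ge100\Lambda(M_t)\ge100\Lambda(n)$, the time $t$ is admissible, and $69\Delta(n)\le69\sqrt e\,\Delta(M_t)\le120\Delta(M_t)$. ∎

**Proof of Proposition 3.** Let $Z_t=M_t-\mu C_t-750\Delta(M_t)$. We prove $Z_t\le125\Delta(M_t)$ by induction, starting from $Z_0=0$. Only the case $Z_t>0$ needs an argument. In that case $M_t>750^2\Lambda(M_t)$ and $M_t>\mu C_t\ge\mu N_t$.

Let $s\le t$ be the smallest index such that $Z_s,\dots,Z_t$ are all positive. Since $Z$ increases by at most 1 per round, $Z_s\le1$. For $s<i\le t$, rule (3) and the induction hypothesis give
$$0<J_\circ-\lambda_i=\frac{Z_{i-1}}{C_{i-1}}\le\frac{125\Delta(M_{i-1})}{M_{i-1}}.$$
Let $\chi_i=(1-y_i)\hat y_i$ indicate a false positive. If $\chi_i=1$, then $M_i=M_{i-1}+1$. So by (4),
$$(J_\circ-\lambda_i)\chi_i\le750\big(\Delta(M_i)-\Delta(M_{i-1})\big).$$
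The increment of $M-\mu C$ in round $i$ equals $(k_i-\mu y_i)+(J_\circ-\lambda_i)\chi_i$. Consequently $Z_i-Z_{i-1}\le k_i-\mu y_i$ for $s<i\le t$. Proposition 2 now gives $Z_t\le1+120\Delta(M_t)\le125\Delta(M_t)$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** We may assume $\mathcal E\le10^{-3}$, since otherwise the claims hold by enlarging $c$. Put
$$m=P_1T,\quad n_0=\max\{1,\rho m\},\quad\epsilon=\min\Big\{\frac18,\sqrt{\frac{\Lambda_\rho}{\rho m}}\Big\},\quad L=\ln\frac{32B}\delta,\quad\zeta=\frac L{\epsilon m}.$$
Then $\mu\le2\rho$, $\epsilon\rho\le\mathcal E$, $\Lambda_\rho/(\epsilon m)\le8\mathcal E$ and $L\le2\Lambda_\rho$. In particular, $\zeta\le16\mathcal E\le1/8$ and $L\le m/100$.

For a classifier $h$, let $\bar M(h)=e_1+e_2$ and $\bar C(h)=P_1+e_2$, so that $1-J(h)=\bar M(h)/\bar C(h)$. The halfspace $h_t$ is determined before example $t$ arrives. Therefore $\bar M=\sum_t\bar M(h_t)$ and $\bar C=\sum_t\bar C(h_t)\ge m$ are the sums of the conditional means of the increments of $M$ and $C$. Three applications of (F1) give
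$$(1-\epsilon)\bar M\le M_T+\zeta m,\qquad C_T\le(1+\epsilon)\bar C+\zeta m,\qquad C_T\ge\bar C/2-2L\ge0.48\bar C.\tag{7}$$

*Online F-measure.* Since $\Delta$ increases and $\Lambda$ decreases, $\Delta(M_T)\le\sqrt{\Lambda_\rho(M_T+n_0)}$. Hence $875\Delta(M_T)\le\epsilon(M_T+n_0)+c\Lambda_\rho/\epsilon$, and Proposition 3 gives
$$(1-\epsilon)M_T\le\mu C_T+cm\mathcal E.\tag{8}$$
By (7), $M_T/C_T\le(1+2\epsilon)\mu+c\mathcal E\le\mu+c\mathcal E$. Thus $J_T^{\rm on}\ge J_\circ-c\mathcal E$, which proves the first claim.

*A good candidate.* Combining (7) and (8) gives $\bar M\le(\mu+c\mathcal E)\bar C$. With $\gamma=J_*-J_\circ+c\mathcal E$, this reads
$$\sum_t\bar C(h_t)\,(J_*-J(h_t))\le\gamma\bar C.$$
Call $t$ bad if $J_*-J(h_t)>16\gamma$. All summands are nonnegative, so bad rounds contribute at most $\bar C/16$ to $\bar C$. Badness is determined before example $t$ arrives. By (F1) with $\epsilon=1/2$, bad rounds therefore contribute at most $3\bar C/32+2L\le C_T/2$ to $C_T$. So with probability at least $1-2^{-B}\ge1-\delta/4$, some candidate $h'$ has $J_*-J(h')\le16\gamma$.

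*Selection.* Apply (F1) to the two validation counts of each candidate $h$. Let $A(h)=1-J(h)$. Its empirical version lies between
$$\frac{(1-\epsilon)A(h)-\zeta}{1+\epsilon+\zeta}\quad\text{and}\quad\frac{(1+\epsilon)A(h)+\zeta}{1-\epsilon-\zeta},$$
and hence within $3\epsilon A(h)+3\zeta$ of $A(h)$. It follows that $A(\hat h)\le(1+10\epsilon)A(h')+10\zeta$. Since $A(h')\le1-J_*+16\gamma$ and $1-J_*\le2\rho$, we get $J_*-J(\hat h)\le c\gamma+c\mathcal E$. Converting from $J$ to $F$ proves the second claim.

We used (F1) $4+2B$ times, with total failure probability at most $(8+4B)\delta/(32B)\le\delta/4$. Proposition 2 and the sampling of candidates each add $\delta/4$. ∎

**Proof of Corollary 1.** (a) The costs are proportional to $(1,J_*)$. The conditional mean of $\ell_1+J_*\ell_2$ has minimum $\min\{\eta,J_*(1-\eta)\}$ over $u$. For $(\mathbf w,0)$ we therefore have $\mathbb E(\ell_1+J_*\ell_2)=(1-J_*)P_1$, and (2) gives $J_\circ=J_*$. If $0<\eta<1$, every minimizing $u$ lies in $[-1,1]$. If $\eta\in\{0,1\}$, the loss of a minimizer vanishes almost surely. Thus $H=1$ is valid. Finally, a minimizer has $u\ge1$ on $\{\eta>F_*/2\}$, which has positive probability, so $RD\ge1$.

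(b) Take $u=\operatorname{clip}(\mathbf w^\top\mathbf x-a)$ and $v=\mathbf w^\top\mathbf x-u$. Then $v$ is a nondecreasing function of $\mathbf w^\top\mathbf x$, so it is aligned, and $|v|\le RD+1$. Since $u=\pm1$ almost surely, $\ell_1$ and $\ell_2$ are the error indicators of an optimal classifier. Hence $F_\circ=F_*$.

(c) If $f(a)=F_*/2$ for some $a$, take $u=\operatorname{clip}(\kappa(\mathbf w^\top\mathbf x-a))$. Otherwise $f>F_*/2$ everywhere, and we take $u=1$. As in (b), $\mathbf w_\circ=\kappa\mathbf w$ and $v=\mathbf w_\circ^\top\mathbf x-u$ form a comparator. On $\{|u|<1\}$ we have $|\eta-F_*/2|\le(e^{1/\kappa}-1)\eta\le2\eta/\kappa$. Therefore
$$\mathbb E(\ell_1+J_*\ell_2)-(1-J_*)P_1=\frac{1+J_*}2\,\mathbb E\big[|\eta-F_*/2|\,(1-|u|)\big]\le\frac{2P_1}\kappa.$$
By (2), $J_*-J_\circ\le2/\kappa$. Apply Theorem 1 with $\rho=1$. The second term of $\mathcal E$ may be dropped because the gaps are at most 1. ∎

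## Appendix C: Proofs of the Lower Bounds

**Proof of Theorem 2.** We use Assouad's method. Replacing $\rho$ by $\rho/4$, assume $\rho\le1/4$. Let $m=P_1T$ and $n=\lfloor R^2D^2\rfloor-1\ge R^2D^2/2$. Take orthogonal vectors $\mathbf x^{(0)},\dots,\mathbf x^{(n)}$ of norm $R$. For $s\in\{\pm1\}^n$, let
$$\mathbf w_s=R^{-2}\Big(\mathbf x^{(0)}+\sum_{i=1}^ns_i\mathbf x^{(i)}\Big),\qquad h_s=\mathbb I(\mathbf w_s^\top\mathbf x>0).$$
Then $\|\mathbf w_s\|_2\le D$.

Each point $\pm\mathbf x^{(i)}$ with $i\ge1$ receives mass $\kappa/n$, where $\kappa\le3P_1/4$ is specified below. The point $\mathbf x^{(0)}$ is always positive and has the mass that makes the positive rate $P_1$. The point $-\mathbf x^{(0)}$ is always negative and has the remaining mass.

We may assume $h(-\mathbf x^{(0)})=0$, since this can only increase $F(h)$. Then $P_1+e_2\le2.5P_1$. Let $Q$ be the number of $i\ge1$ with $h(\mathbf x^{(i)})\ne h_s(\mathbf x^{(i)})$.

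*Case $\rho m\ge n$.* Set
$$\tau=\frac{1-\rho}2,\qquad\gamma=\frac1{16}\sqrt{\frac n{\rho m}},\qquad\kappa=\frac{\rho P_1}{2\tau(1-\tau)-\gamma}\in[2\rho P_1,3\rho P_1],$$
and let $\eta(\pm\mathbf x^{(i)})=\tau\pm s_i\gamma$. The classifier $h_s$ thresholds $\eta$ at $\tau$, so it minimizes $(1-\tau)e_1+\tau e_2$. The minimum is $\kappa(2\tau(1-\tau)-\gamma)=(1-2\tau)P_1$. By (2), $J_*=\tau/(1-\tau)$, that is, $F_*=1-\rho$.

Each disagreement counted by $Q$ adds at least $\gamma\kappa/n$ to $e_1+J_*e_2$. Hence $J_*-J(h)\ge0.8\gamma\rho Q/n$. For sign vectors differing in one coordinate, the Kullback–Leibler divergence between the samples is at most
$$T\cdot\frac{2\kappa}n\cdot\frac{(2\gamma)^2}{3/16}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

*Case $\rho m<n$.* Set $\kappa=n/(4T)\le P_1/4$ and $\eta(\pm\mathbf x^{(i)})=(1\pm s_i)/2$. Then $F_*=1$, and (2) gives $J_*-J(h)\ge Q/(10m)$. The sample meets the pair $\pm\mathbf x^{(i)}$ with probability at most $1/2$. So neighboring sign vectors again give total variation distance at most $1/2$.

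In both cases $\mathbf w_s^\top\mathbf x=\operatorname{sign}(\eta-F_*/2)$ on the support, so the hypotheses of Corollary 1(a) and (b) hold. For uniform $s$, each index is counted in $Q$ with probability at least $1/4$. Since $Q\le n$, it follows that $\Pr(Q\ge n/8)\ge1/7$, and this also holds for some fixed $s$. On that event the gap is at least $c\sqrt{\rho n/m}$ in the first case and $cn/m$ in the second. In each case this is the larger of the two terms. ∎

**Proof of Proposition 4.** Give the points $(4,0,0)$, $(0,1,0)$ and $(2,-1,0)$ masses $0.25$, $0.24$ and $0.01$, each with $\eta=3/4$. Give $(0,0,-1)$ mass $0.5$, with $\eta=1/8$.

The vector $(1,1,1)$ has aligned scores $4,1,1,-1$. Its classifier has F-measure $4/5$ and thresholds $\eta$ at $2/5$, so it is optimal by (2). Also by (2), changing its prediction at any of the four points lowers $J$ by at least $0.01\cdot\frac53\cdot0.35$. This lowers $F$ by more than $1/400$.

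Fix $\tau=\theta_j/2\in(0,1/2)$. As a function of the score, the conditional hinge risk has slope $\tau-\eta$ on $(-1,1)$ and slope $\tau(1-\eta)$ on $(1,\infty)$. The total risk is a function of $(w_1,w_2)$ plus a function of $w_3$.

Being nonnegative, convex and piecewise linear, the risk has a global minimizer with $w_3=\pm1$ and with $(w_1,w_2)$ at an intersection of two of the lines $4w_1=\pm1$, $w_2=\pm1$, $2w_1-w_2=\pm1$. All these points have norm less than 2. So every minimizer over the ball is a global minimizer.

If $\tau<1/8$, every minimizer gives the fourth point score $+1$, which has the wrong sign.

If $\tau\ge1/8$, put $g=3/4-\tau$ and consider $(w_1,w_2)=(1/4,1)$. The first two points have score 1, where the subdifferential is $[-g,\tau/4]$. The third has score $-1/2$, where the slope is $-g$. Choosing slopes $g/50$ and $-g/24$ at the first two points gives a zero subgradient. Both slopes are interior to $[-g,\tau/4]$, so $(1/4,1)$ is the unique minimizer in these coordinates. It gives the third point the wrong sign.

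By compactness, every vector in the ball with sufficiently small excess hinge risk also gives some point the wrong sign. The excess risk of averaged online gradient descent tends to zero in probability, by its regret bound and online-to-batch conversion. A union bound over the finitely many costs completes the proof. ∎
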